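# Necessity of Skew-Symmetry for Global Position Feedback near Lagrangian Systems on Closed Negatively Curved Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global position-feedback designs for mechanical systems rely on the skew-symmetry of $\dot D-2C$. We ask whether this property is necessary. Take a lossless Lagrangian system, with any number $n\ge2$ of degrees of freedom, whose configuration manifold is closed and whose inertia metric is negatively curved. Perturb its Coriolis forces by an arbitrary smooth, $C^1$-small term quadratic in the velocities. We prove that some continuous dynamic position feedback excludes finite escape times *if and only if* the perturbed system has the skew-symmetry property for some inertia matrix. In that case, approximate differentiation suffices for almost global regulation. The underlying geometric result is that an affine connection near the Levi-Civita connection of such a manifold is geodesically complete only if its geodesics conserve a Riemannian metric. If the perturbation preserves phase-space volume and skew-symmetry fails, every smooth position feedback leaves a positive-measure set of escaping initial conditions. Finally, on any configuration space, including $\mathbb R^n$, one closed geodesic is enough for an arbitrarily small change of the Coriolis forces to rule out global tracking by continuous position feedback.

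## 1 Introduction

Consider the fully actuated system

$$D(q)\ddot q+C(q,\dot q)\dot q+g(q)=u,\tag{1}$$

in which the inertia matrix $D$ is positive definite, $C(q,\dot q)\dot q$ is quadratic in the velocities, and all coefficients are smooth. Only $q$ is measured. By a *position feedback* we mean a controller

$$\dot q_c=\varphi(t,q_c,q),\qquad u=\psi(t,q_c,q),\qquad q_c\in\mathbb R^k,\tag{2}$$

of any order $k\geq0$, with $\varphi$ and $\psi$ continuous. It may contain an observer and may use exact knowledge of the model.

For Lagrangian systems, $\dot D-2C$ is skew-symmetric, and global results are available. Regulation by approximate differentiation goes back to [3, 4], and Loría [1] studies the same filter for tracking. A globally convergent observer is given in [5], globally exponentially stable tracking in [6], and input-to-state stable tracking with a hybrid observer in [7]. All these designs use the fact that the quadratic terms conserve a kinetic energy.

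The known negative results are of a different kind. Some concern a particular controller, such as classical PID [8]. Those of Mazenc, Praly and Dayawansa [2] concern all continuous controllers and rest on a failure of *unboundedness observability*: the state escapes in finite time while the output stays bounded. Their example $\ddot q=\dot q^m+u$, however, needs $m>2$.

In [1], skew-symmetry is singled out as what separates Lagrangian systems from such examples. That paper closes by calling for a geometric interpretation of the property and asking whether a larger class of systems can be handled at all. This suggests a converse question, which we have not seen posed:

> If (1) can be controlled globally from its positions, must it have the skew-symmetry property for *some* inertia matrix?

One has to allow a change of inertia matrix, because multiplying (1) by an invertible matrix function may create or destroy skew-symmetry. For instance, the equation $d\ddot q+c\dot q^2=u$ on the real line, which [1] contrasts with Lagrangian systems, becomes Lagrangian when multiplied by $e^{2cq/d}$.

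In general the answer is no; see Example 1. Our main result is that it is yes for all systems near a Lagrangian system on a closed negatively curved manifold, in every dimension. The same holds near any system on a closed oriented surface whose free motion is Anosov, such as the triple linkage in the parameter range found by Hunt and MacKay [19]. In these neighborhoods there is a dichotomy. Either the dirty-derivative regulator works, or no controller (2) can even keep all solutions defined.

The closest geometric work that we know is that of Dairbekov and Paternain [10]. They show that an Anosov Gaussian thermostat on a surface has zero entropy production only if its external field is a gradient. There the rate of change of speed of the associated connection is given by a one-form, whereas here it is a general cubic form. Mettler and Paternain [11] apply energy identities to projective structures on surfaces, and Opozda [9] studies completeness of non-metric connections. We take from rigidity theory, for instance [12], the idea of fixing a gauge and then using injectivity of the X-ray transform. The known injectivity theorems [17, 18] concern the *unperturbed* flow. Most of our work goes into transferring them to a perturbed flow that need not be Hamiltonian or volume-preserving. No stability theorem of [1] is used.

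Section 2 fixes the setting. Section 3 gives an obstruction valid on any configuration space, and Section 4 contains the converse theorem. Limitations and open problems are discussed in Section 5, and Section 6 concludes.

## 2 Preliminaries

**Notation.** The configuration space is a connected $n$-dimensional manifold $M$ without boundary; it is *closed* if it is compact. We regard $D=\langle\cdot,\cdot\rangle$ as a Riemannian metric, with Levi-Civita connection $\nabla$. The unit sphere bundle $SM$ carries the Sasaki metric and the geodesic vector field $X$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for $L^2$ norms and products. The letter $K$ denotes constants that may change from line to line.

Every system (1) can be written as

$$\nabla_{\dot q}\dot q=A(\dot q,\dot q)+D^{-1}\big(u-g(q)\big),\tag{3}$$

where $A$ is a smooth field of symmetric bilinear maps $T_qM\times T_qM\to T_qM$. The Lagrangian system with inertia $D$ corresponds to $A=0$. A *free motion* is a solution with $u=g(q)$, that is, a geodesic of the connection $\nabla-A$.

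**Definition 1 (Skew-symmetry property).** System (3) has the skew-symmetry property if there is a smooth Riemannian metric $G$ such that $G(\dot q,\dot q)$ is constant along every free motion.

**Remark 1.** This is the usual property, with $G$ as the inertia matrix. Multiply (1) by $GD^{-1}$ and write the quadratic term as $C_G(q,\dot q)\dot q+B(\dot q,\dot q)$, where $C_G$ is built from the Christoffel symbols of $G$ and $B_{ijk}=B_{ikj}$. Conservation of $G$ means that $B_{ijk}+B_{jki}+B_{kij}=0$. In that case $B(\dot q,\dot q)=J\dot q$ for the skew-symmetric matrix $J_{ij}=\frac23\sum_k(B_{ijk}-B_{jik})\dot q_k$. Hence $\dot G-2(C_G+J)$ is skew-symmetric. The converse is the usual energy balance.

**Definition 2 (Unboundedness observability, cf. [2]).** System (3) is unboundedness observable if $\dot q$ is bounded on every bounded time interval on which $u$ is bounded and $q$ stays in a compact set.

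We separate direction from speed. Write $\dot q=\rho v$ with $\rho>0$ and $\xi=(q,v)\in SM$, and set

$$\kappa(\xi)=\langle A(v,v),v\rangle,\qquad W(\xi)=A(v,v)-\kappa v,\qquad Y=X+W.$$

Vectors orthogonal to $v$, such as $W$, are regarded as tangent to the fiber of $SM$. Let a prime denote differentiation with respect to arc length $s$. With $e=\rho^{-2}D^{-1}(u-g)$, Eq. (3) becomes

$$\xi'=Y(\xi)+\big(e-\langle e,v\rangle v\big),\qquad \frac{\rho'}{\rho}=\kappa(\xi)+\langle e,v\rangle,\qquad t'=\frac1\rho.\tag{4}$$

For the rest of this section, $M$ is closed and oriented and $n\ge2$. We identify symmetric tensors with the functions that they define on $SM$. Symmetric 3-tensors are called *cubic forms*. Their tensor $L^2$ product is denoted by $(\cdot,\cdot)_M$, and its norm is equivalent to that of $L^2(SM)$. If $h$ is a symmetric 2-tensor, then $Xh$ is the cubic form $d^sh$, its symmetrized covariant derivative. A cubic form is *solenoidal* if it is $(\cdot,\cdot)_M$-orthogonal to every $d^sh$, that is, if its divergence vanishes.

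The gradient of $w\in C^\infty(SM)$ has components $Xw$, $\nabla^hw$ and $\nabla^vw$. The last two are sections of the bundle $N$ with fiber $v^\perp$. Vector fields act on sections of $N$ through its natural metric connection. Let $R$ be the curvature operator $Z\mapsto R(Z,v)v$ on $N$. We use the following known facts.

**(F1)** [13, Lemma 2.1 and Proposition 2.2] We have $\nabla^vXw-X\nabla^vw=\nabla^hw$ and the Pestov identity

$$\|\nabla^vXw\|^2-\|X\nabla^vw\|^2=(n-1)\|Xw\|^2-(R\nabla^vw,\nabla^vw).$$

**(F2)** [14; 13, Sections 6 and 7] If $X$ is Anosov, the equation $XU+U^2+R=0$ has two continuous symmetric solutions $U^\pm$ on $N$, differentiable along the flow, with $U^+-U^-$ invertible.

**(F3)** [15, 16] If $X$ is Anosov, it is ergodic for the volume of $SM$, and every smooth vector field $Y$ sufficiently $C^1$-close to $X$ generates a transitive Anosov flow. For such $Y$, a smooth function with zero integral over every closed orbit equals $Y\beta$ for some smooth $\beta$ (Livšic's theorem).

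## 3 An obstruction to position feedback

### 3.1 Statement and consequences

Here $M$ is arbitrary, for instance $\mathbb R^n$, and $A$ need not be small.

**Theorem 1.** *Suppose that the flow of $Y$ has a compactly supported invariant probability measure $\mu$ with $\int\kappa\,d\mu\ne0$. Fix any position feedback and any $(t_\circ,q_{c\circ})$. Then there is $K>0$ such that, for every sufficiently large $\rho_\circ$, the closed loop has a solution with*

$$q_c(t_\circ)=q_{c\circ},\qquad|\dot q(t_\circ)|=\rho_\circ,$$

*along which $|\dot q|\to\infty$ within time $K/\rho_\circ$, while $q$, $q_c$ and $u$ stay in compact sets. This remains true if viscous friction $F(q)\dot q$ is added to (1).*

In particular, the hypothesis holds if $\kappa$ has nonzero integral over one closed orbit of $Y$. As in [2], the escape is too fast for the controller to react. The additional difficulty is that the escaping motion may be unstable, so its initial direction must be adapted to the controller.

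**Corollary 1.** *Suppose that (1) is Lagrangian and that $D$ has a closed geodesic. There is a smooth compactly supported one-form $\alpha$ such that, for every $\varepsilon\ne0$, the system*

$$D(q)\ddot q+C(q,\dot q)\dot q-\varepsilon\,\alpha(\dot q)D(q)\dot q+g(q)=u$$

*has solutions with finite escape time under every position feedback.*

**Proof.** A prime closed geodesic $\gamma$ has finitely many self-intersections. Hence there is an $\alpha$, supported near a simple arc of $\gamma$, with $\oint_\gamma\alpha\neq0$. Here $A(v,v)=\varepsilon\alpha(v)v$, so $Y=X$ and $\kappa=\varepsilon\alpha(v)$. Apply Theorem 1 to the invariant measure carried by $\gamma$. ∎

For example, let $D(q)=(1+9e^{-|q|^2})I$ on $\mathbb R^2$. The circle $|q|^2=z$ is a geodesic when $z>0$ is a critical point of $z(1+9e^{-z})$. The derivative of this function is positive at $0$ and negative at $2$, so such a circle exists. The perturbed systems satisfy items 1 and 2 of [1, Assumption 1], and violate item 3 by an arbitrarily small amount. For them, the global tracking problem of [1] has no continuous solution, with or without an observer.

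### 3.2 Proof of Theorem 1

**Choice of an orbit.** The map $v\mapsto-v$ reverses the flow of $Y$ and changes the sign of $\kappa$. By this symmetry and ergodic decomposition, we may assume that $\mu$ is ergodic and that $\lambda:=\int\kappa\,d\mu>0$. Choose an orbit $\bar\xi(s)$ in the support of $\mu$ that is typical for the theorems of Birkhoff and Oseledets. Then

$$\int_0^s\kappa(\bar\xi)\ge\frac{\lambda s}2-K\qquad\text{for all }s\ge0.$$

Introduce coordinates $\zeta\in\mathbb R^{2n-1}$ centered at $\bar\xi(s)$, using the exponential map of $SM$ and a parallel orthonormal frame. By compactness, these charts have uniform size and uniformly bounded derivatives. In them, the equation $\xi'=Y(\xi)$ reads $\zeta'=L(s)\zeta+O(|\zeta|^2)$, with $L$ bounded.

Let $\Phi$ be the transition matrix of $L$. Let $\Pi_-$ and $\Pi_+$ be the Oseledets projections for the negative and the nonnegative Lyapunov exponents. Fix $0<\eta\le\lambda/4$ such that every negative exponent is less than $-2\eta$. The tempered estimates along a typical orbit [20] give

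$$|\Phi(s,\tau)\Pi_-(\tau)|\le Ke^{-2\eta(s-\tau)+\eta\tau/2}\quad(0\le\tau\le s),$$

$$|\Phi(s,\tau)\Pi_+(\tau)|\le Ke^{\eta\tau/2}\quad(0\le s\le\tau).$$

For continuous $r$ with $|r(s)|\le me^{-2\eta s}$, define

$$\mathcal Gr(s)=\int_0^s\Phi(s,\tau)\Pi_-(\tau)r(\tau)\,d\tau-\int_s^\infty\Phi(s,\tau)\Pi_+(\tau)r(\tau)\,d\tau.$$

This function solves $\zeta'=L\zeta+r$, and the two estimates yield

$$|\mathcal Gr(s)|\le Km\,e^{-\eta s}.\tag{5}$$

**The closed loop.** Define $\ell$ by $\rho=\rho_\circ\exp\big(\ell+\int_0^s\kappa(\bar\xi)\big)$. Equations (2) and (4) take the form

$$\zeta'=L\zeta+r_1,\qquad\ell'=r_2,\qquad t'=1/\rho,\qquad q_c'=\varphi/\rho,\tag{6}$$

where $r_1$ and $r_2$ are continuous in $(s,\zeta,\ell,t,q_c)$. For small $\delta>0$, let $\mathcal C$ be the set of continuous curves on $[0,\infty)$ such that

$$|\zeta(s)|\le\delta e^{-\eta s},\qquad|\ell|\le1,\qquad 0\le t-t_\circ\le1,\qquad|q_c-q_{c\circ}|\le1.$$

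Along these curves, $\varphi$ and $\psi$ are uniformly bounded and $1/\rho\le Ke^{-2\eta s}/\rho_\circ$. For large $\rho_\circ$ we therefore have $|e|\le K/\rho$, also when friction is included in $e$. Consequently,

$$|r_1|\le K(\delta^2+\rho_\circ^{-1})e^{-2\eta s},\qquad|r_2|\le K(\delta+\rho_\circ^{-1})e^{-\eta s},\tag{7}$$

with $K$ independent of $\delta$ and $\rho_\circ$.

**A fixed point.** Map each curve in $\mathcal C$ to

$$\Big(\mathcal Gr_1,\quad\int_0^sr_2,\quad t_\circ+\int_0^s\frac1\rho,\quad q_{c\circ}+\int_0^s\frac\varphi\rho\Big).$$

By (5) and (7), this maps $\mathcal C$ into itself if we first choose $\delta$ small and then $\rho_\circ$ large. The set $\mathcal C$ is convex and closed for locally uniform convergence. The map is continuous by dominated convergence. The curves in its image have uniformly bounded derivatives, so the image is relatively compact.

The Schauder–Tychonoff theorem gives a fixed point, which solves (6). Along it, $\rho(0)=\rho_\circ$, $\rho(s)\to\infty$ and $t(\infty)-t_\circ\le K/\rho_\circ$. Returning to $t$ as the independent variable gives the required solution. ∎

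## 4 Systems with hyperbolic free motion

### 4.1 Problem statement and solution

**Assumption 1.**

1. $M$ is closed and oriented, $n\ge2$, and the geodesic flow of $D$ is Anosov.
2. A smooth solenoidal cubic form with zero integral over every closed geodesic of $D$ is zero.

Both items hold in every dimension if $M$ is closed and oriented and $D$ has negative sectional curvature [18]. If $n=2$, the first item implies the second [17, Theorem 1.4]. We use the second item only through the following result.

**(F4)** [17, Theorem 1.1 and Section 3] Under Assumption 1, for every smooth solenoidal cubic form $p$ there is $\nu\in H^{-1}(SM)$ with $X\nu=0$ and $\langle\nu,f\rangle=(p,f)_M$ for all smooth cubic forms $f$.

No continuous autonomous feedback can make an equilibrium globally asymptotically stable when $M$ is closed [26]. The appropriate positive statement is therefore almost global.

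**Theorem 2.** *Under Assumption 1, there is $\varepsilon_*>0$, depending only on $(M,D)$, such that the following are equivalent for every smooth $A$ with $\|A\|_{C^1}<\varepsilon_*$.*

- *(a) For some position feedback, no closed-loop solution has a finite escape time.*
- *(b) The system is unboundedness observable.*
- *(c) Every free motion is defined for all time.*
- *(d) The system has the skew-symmetry property.*
- *(e) For each $q_d\in M$, some smooth autonomous position feedback makes all solutions bounded, gives $\dot q\to0$, and has an asymptotically stable equilibrium with $q=q_d$ that attracts almost every initial state.*

*When these conditions hold, the conserved metric is unique up to a constant factor, and (e) is achieved by the dirty-derivative controller (15) with any positive gains.*

The perturbation in Theorem 2 is otherwise unrestricted. The systems that satisfy (d) include all nearby Lagrangian systems, together with small quadratic forces that do no work. The theorem says that these are the only nearby systems admitting a global position feedback.

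The main step is the following rigidity statement.

**Proposition 1.** *Under Assumption 1, there is $\varepsilon_*>0$ with the following property. If $A$ is smooth, $\|A\|_{C^1}<\varepsilon_*$, and $\kappa$ has zero integral over every closed orbit of $Y$, then (3) has the skew-symmetry property. The conserved metric is unique up to a constant factor.*

Livšic's theorem alone gives $\kappa=Y\beta$, and hence the conserved quantity $\rho^2e^{-2\beta(q,v)}$. What must be shown is that this function is a *quadratic form* in $\dot q$.

**Remark 2.** In negative curvature, orientability is immaterial. Proposition 1 applies on the orientation cover. By uniqueness, the deck involution multiplies the conserved metric by a positive constant whose square is one, so the metric descends. The remaining proofs do not use orientation.

### 4.2 Proof of Theorem 2

The proof rests on three lemmas. Lemma 1 selects a candidate inertia matrix. Lemma 2 is an a priori estimate that is uniform in the perturbation. Lemma 3 is a compactness statement for the unperturbed flow.

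For a symmetric 2-tensor $G$, let $L_AG$ be the cubic form $2G(A(v,v),v)$, and set $f=d^sG+L_AG$. Along free motions,

$$\frac d{dt}G(\dot q,\dot q)=f(\dot q,\dot q,\dot q).$$

Since $WG=L_AG-2\kappa G$ on $SM$, we also have

$$YG+2\kappa G=f.\tag{8}$$

**Lemma 1.** *If $\|A\|_{C^0}$ is small, there is a smooth metric $G_A$ with $\|G_A-D\|_{C^0}\le K\|A\|_{C^0}$ for which $f_A:=d^sG_A+L_AG_A$ is solenoidal.*

**Proof.** The symbol of $d^s$ is injective, so $(d^s)^*d^s$ is elliptic. Let $P$ be its generalized inverse composed with $(d^s)^*$. Then $P$ is a pseudodifferential operator of order $-1$, and $p-d^sPp$ is solenoidal for every cubic form $p$. Moreover, $P$ is bounded on $C^0$, because it maps $L^m$ into $W^{1,m}\subset C^0$ for $n<m<\infty$.

For small $\|A\|_{C^0}$, a Neumann series solves the linear equation

$$h=-PL_A(D+h)\tag{9}$$

in $C^0$, with $\|h\|_{C^0}\le K\|A\|_{C^0}$. By (9), $h\in H^j$ implies $h\in H^{j+1}$, so $h$ is smooth. Set $G_A=D+h$. Since $d^sD=0$, we obtain $f_A=L_AG_A-d^sPL_AG_A$, which is solenoidal. ∎

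**Lemma 2.** *There is $K$ such that, whenever $\|A\|_{C^1}$ is sufficiently small,*

$$\|dw\|\le K\|\nabla^vYw\|\qquad\text{for all }w\in C^\infty(SM).$$

**Proof.** Let $\varepsilon=\|A\|_{C^1}\le1$ and $Z=\nabla^vw$. By (F1) and differentiation within the fibers,

$$\nabla^vYw=YZ+\nabla^hw+BZ,\qquad B:=(\nabla^vW)^\top.\tag{10}$$

Both $W$ and $B$ are polynomial in $v$, with coefficients linear in $A$. Their $C^1$ norms are therefore at most $K\varepsilon$.

Set $Q_A=\|\nabla^vYw\|^2-\|YZ\|^2$. From (10),

$$Q_A-Q_0=2(WZ,\nabla^hw)+2(YZ,BZ)+2(\nabla^hw,BZ)+\|BZ\|^2.$$

In local coordinates, with a fixed partition of unity, this is a sum of integrals of two kinds:

- terms $c\,w_iw_j$ with $\|c\|_{C^0}\le K\varepsilon$;
- terms $c\,w_{ij}w_k$ with $\|c\|_{C^1}\le K\varepsilon$.

Here subscripts denote partial derivatives. The identity

$$2w_{ij}w_k=(w_iw_k)_j+(w_jw_k)_i-(w_iw_j)_k$$

and one integration by parts reduce the second kind to the first. Hence $|Q_A-Q_0|\le K\varepsilon\|dw\|^2$. Since (F1) gives the value of $Q_0$, we obtain

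$$\|\nabla^vYw\|^2\ge\|YZ\|^2-(RZ,Z)+(n-1)\|Xw\|^2-K\varepsilon\|dw\|^2.\tag{11}$$

Next, let $U_0=(U^++U^-)/2$. By (F2),

$$XU_0+U_0^2+R=-\tfrac14(U^+-U^-)^2,$$

which is uniformly negative definite. Mollify $U_0$ in flow boxes, using frames parallel along $X$, and patch with a partition of unity. This approximates both $U_0$ and $XU_0$ uniformly. We obtain a smooth symmetric $U$ and a constant $c_0>0$, both independent of $A$, with $XU+U^2+R\le-2c_0I$.

Since $|WU|+|\operatorname{div}Y|\le K\varepsilon$, integration by parts gives, for small $\varepsilon$,

$$\begin{aligned}\|YZ-UZ\|^2&=\|YZ\|^2+\big((YU+(\operatorname{div}Y)U+U^2)Z,Z\big)\\&\le\|YZ\|^2-(RZ,Z)-c_0\|Z\|^2.\end{aligned}$$

As $U$ is bounded, this and (11) imply

$$\|YZ\|^2+\|Z\|^2+\|Xw\|^2\le K\|\nabla^vYw\|^2+K\varepsilon\|dw\|^2.$$

By (10), $\|\nabla^hw\|^2$ satisfies a bound of the same form, and hence so does $\|dw\|^2$. For small $\varepsilon$, the last term is absorbed into the left-hand side. ∎

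**Lemma 3.** *Let $w_j$ be smooth functions, bounded in $H^1(SM)$. Let $f_j$ be smooth solenoidal cubic forms with $\|Xw_j-f_j\|\to0$. Then $\|f_j\|\to0$.*

**Proof.** We may take each $w_j$ to have mean zero. It suffices to treat a subsequence along which $w_j\rightharpoonup w$ in $H^1$ and $f_j\rightharpoonup f$ in $L^2$. Then $f$ is solenoidal and $Xw=f$.

*The weak limits vanish.* Let $J_\tau$, $0<\tau\le1$, be the heat semigroup of $SM$. The fibers of $SM$ are totally geodesic, so $J_\tau$ commutes with the vertical Laplacian [21]. Cubic forms are exactly the sums of fiberwise spherical harmonics of degrees one and three. Thus $J_\tau f$ is a smooth cubic form, and it tends to $f$ in $L^2$ as $\tau\to0$.

The operators $J_\tau$ form a bounded family of pseudodifferential operators of order zero. Hence the commutators $[X,J_\tau]$ are uniformly bounded on $H^1$. The functions

$$r_\tau:=XJ_\tau w-J_\tau f=[X,J_\tau]w$$

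are therefore bounded in $H^1$. They tend to zero in $L^2$, and so they tend to zero weakly in $H^1$.

Given a smooth solenoidal $p$, take $\nu$ from (F4). Then

$$0=\langle\nu,XJ_\tau w\rangle=(p,J_\tau f)_M+\langle\nu,r_\tau\rangle\longrightarrow(p,f)_M.$$

Since $f$ is also orthogonal to every $d^sh$, it is orthogonal to all smooth cubic forms. Thus $f=0$, and ergodicity gives $w=0$. In particular, $\|w_j\|\to0$ by Rellich's theorem.

*An algebraic inequality.* Let $p$ be a complex symmetric 3-tensor on $\mathbb R^n$, let $\hat\omega$ be a unit vector, and let $\iota_{\hat\omega}p$ be their contraction. For all small $r>0$,

$$|p|^2\le K|\iota_{\hat\omega}p|^2+\frac Kr\int_{\{\theta\in S^{n-1}:\,|\theta\cdot\hat\omega|\le r\}}|p(\theta)|^2\,d\theta.\tag{12}$$

Indeed, as $r\to0$, the integral divided by $r$ tends to twice the integral over the equator $\theta\perp\hat\omega$. If $\iota_{\hat\omega}p=0$, then $p(\theta)$ depends only on the projection of $\theta$ onto $\hat\omega^\perp$. If $p$ also vanishes on the equator, then $p=0$. The limiting Hermitian form is thus positive definite, and (12) follows. By rotation invariance, $K$ does not depend on $\hat\omega$.

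*Strong convergence.* We now split the fibers into a strip and its complement, as in velocity averaging [22]. Fix a small $r$. Choose finitely many smooth functions $\chi$ on $M$, each supported in a ball of radius $r$, with $\sum\chi^2=1$. In the rest of the proof, $K$ is independent of $r$ and $\chi$, and $o(1)$ refers to $j\to\infty$ with $r$ fixed.

On each ball, use normal coordinates $x$ and a radially parallel orthonormal frame $E_i=\sum_mE_i^m\partial_m$. Write $v=\sum\theta_iE_i$. The differences $E_i^m-\delta_i^m$ and the connection coefficients are $O(r)$. Therefore

$$|Xw_j-\theta\cdot\partial_xw_j|\le Kr|dw_j|.$$

Let $z_j=\chi w_j$, and let $p_j$ be the array of frame components of $\chi f_j$. Since $\|w_j\|\to0$,

$$\begin{gathered}\theta\cdot\partial_xz_j=p_j(\theta)+b_j,\\ \|b_j\|\le Kr\|\chi\,dw_j\|+o(1),\qquad\|\partial_xz_j\|\le K\|\chi\,dw_j\|+o(1).\end{gathered}\tag{13}$$

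Because $f_j$ is solenoidal, the Euclidean divergence $\sum_i\partial_i(p_j)_{ikl}$ equals

$$\sum_{i,m}\partial_m\big[(\delta_i^m-E_i^m)(p_j)_{ikl}\big]$$

plus a combination of components of $f_j$ with smooth compactly supported coefficients. That combination tends to zero weakly in $L^2$, hence strongly in $H^{-1}(\mathbb R^n)$. Consequently,

$$\|\operatorname{div}p_j\|_{H^{-1}}\le Kr\|p_j\|+o(1).\tag{14}$$

Take Fourier transforms in $x$, with frequency $\omega$ and $\hat\omega=\omega/|\omega|$. The integral of $|\widehat p_j|^2$ over $|\omega|\le1$ tends to zero, by weak convergence and dominated convergence. For $|\omega|\ge1$, we have

$$|\iota_{\hat\omega}\widehat p_j|^2\le\frac{2\,|\widehat{\operatorname{div}p_j}|^2}{1+|\omega|^2}.$$

On the strip $|\theta\cdot\hat\omega|\le r$, Eq. (13) gives

$$|\widehat p_j(\theta)|^2\le2r^2|\omega|^2|\widehat z_j|^2+2|\widehat b_j|^2.$$

Insert these bounds into (12), integrate in $\omega$, and use (13) and (14). We find

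$$\begin{aligned}\|p_j\|^2&\le K\|\operatorname{div}p_j\|_{H^{-1}}^2+Kr\|\partial_xz_j\|^2+\frac Kr\|b_j\|^2+o(1)\\&\le Kr\big(\|\chi f_j\|^2+\|\chi\,dw_j\|^2\big)+o(1).\end{aligned}$$

Summing over $\chi$ yields

$$\limsup_j\|f_j\|^2\le Kr\sup_j\big(\|f_j\|^2+\|dw_j\|^2\big).$$

Letting $r\to0$ completes the proof. ∎

**Proof of Proposition 1.** Let $A$ be small enough for (F3) and Lemmas 1 and 2 to apply. Suppose that $\kappa$ has zero integral over every closed orbit. Then $\kappa=Y\beta$ with $\beta$ smooth. By (8), the function $w_A=\log G_A+2\beta$ satisfies

$$Yw_A=f_A/G_A.$$

We claim that $f_A=0$ whenever $\|A\|_{C^1}$ is sufficiently small. Otherwise there is a sequence of such perturbations $A_j\to0$ in $C^1$ with $f_{A_j}\neq0$. Subtract from $w_{A_j}$ its mean, and divide both it and $f_{A_j}$ by $\|f_{A_j}\|$. This gives smooth $w_j$ and solenoidal $f_j$ with

$$Y_jw_j=f_j/G_j,\qquad\|f_j\|=1,\qquad G_j:=G_{A_j}.$$

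On each fiber, $f_j$ and $G_j$ are polynomials of fixed degree, and $G_j\to1$ uniformly on $SM$. Hence $\|\nabla^v(f_j/G_j)\|\le K$. By Lemma 2 and Poincaré's inequality, $w_j$ is bounded in $H^1$. It follows that

$$Xw_j-f_j=(1/G_j-1)f_j-W_jw_j\longrightarrow0\quad\text{in }L^2.$$

Lemma 3 gives $\|f_j\|\to0$, a contradiction. Thus $f_A=0$, and $G_A$ is conserved.

The ratio of two conserved metrics is a continuous $Y$-invariant function on $SM$. By transitivity, it is constant. ∎

**Conclusion of the proof of Theorem 2.** Suppose that (d) fails. By Proposition 1, $\kappa$ has nonzero integral over some closed orbit. Theorem 1 then shows that (a) fails. Applied to the static feedback $u=g(q)$, it also shows that (b) and (c) fail.

Conversely, let $G$ be conserved. Along (3),

$$\frac d{dt}G(\dot q,\dot q)=2G\big(\dot q,D^{-1}(u-g)\big).$$

The speed thus grows at most linearly under bounded inputs, which gives (b) and (c). Since (e) implies (a), it remains to prove (e). We adapt the argument of [3, 4].

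Choose an embedding $y:M\to\mathbb R^k$ and a Morse function $V_0$ whose only local minimum is $q_d$. For any positive $a$, $b$, $k_p$ and $k_d$, set

$$\begin{aligned}\dot q_c&=-a\vartheta,\qquad\vartheta=q_c+b\,y(q),\\u&=g(q)-DG^{-1}\big(k_p\,dV_0+k_d\,dy^\top\vartheta\big).\end{aligned}\tag{15}$$

The proper function

$$V=\tfrac12G(\dot q,\dot q)+k_pV_0(q)+\frac{k_d}{2b}|\vartheta|^2$$

satisfies $\dot V=-(k_da/b)|\vartheta|^2$, so all solutions are bounded. If $\vartheta\equiv0$, then $dy\,\dot q\equiv0$, whence $\dot q\equiv0$ and $dV_0=0$. By LaSalle's principle, every solution converges to one of finitely many equilibria. The one at $q_d$ is a strict minimum of $V$, and is therefore asymptotically stable.

At any other equilibrium, the Hessian $H$ of $V_0$ has a negative eigenvalue. The symmetric matrix

$$z^2G+k_pH+\frac{k_dbz}{z+a}\,dy^\top dy$$

has a negative eigenvalue at $z=0$ and is positive definite for large $z$. It is therefore singular at some $z>0$, and this $z$ is an eigenvalue of the linearized closed loop. By the center-stable manifold theorem, the solutions converging to that equilibrium form a null set. ∎

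### 4.3 Case of volume-preserving perturbations

Theorem 1 produces escaping solutions, but they might form a null set. Since (e) also discards a null set, one could hope to achieve almost global regulation without skew-symmetry. We rule this out for smooth controllers when

$$\operatorname{tr}A(v,\cdot)=0\quad\text{for all }v,\tag{16}$$

that is, when the free motions still preserve the Liouville volume on $TM$.

**Theorem 3.** *Let Assumption 1 hold, and let $A$ be smooth with $\|A\|_{C^1}<\varepsilon_*$. Suppose that (16) holds and that the skew-symmetry property fails. Then almost every free motion escapes in finite time. Moreover, under every smooth position feedback, the initial conditions $(t_\circ,q_\circ,\dot q_\circ,q_{c\circ})$ with finite escape time form a set of positive measure.*

We need two further facts.

**(F5)** [23, 24, 10] A smooth transitive Anosov flow $Y$ has an ergodic invariant measure $\mu$, the SRB measure, with absolutely continuous conditional measures on weak unstable leaves. It gives the forward time averages of continuous functions along Lebesgue-almost every orbit. Moreover, $\int\operatorname{div}Y\,d\mu\le0$, with equality only if $\operatorname{div}Y$ has zero integral over every closed orbit.

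**(F6)** [25, 20] Given a smooth flow on a closed manifold and an invariant probability measure, countably many compact sets, the Pesin blocks, cover almost every point. On each block, the local stable manifolds have uniform size, vary continuously in the $C^1$ topology, and contract at a uniform exponential rate. Holonomy along them between nearby transversals preserves null sets. Zero Lyapunov exponents are allowed.

**Proof of Theorem 3.** The field $X$ has zero divergence. Computing the divergence of $W$ on each fiber and using (16), we get

$$\operatorname{div}Y=2\operatorname{tr}A(v,\cdot)-(n+1)\kappa=-(n+1)\kappa.$$

By Proposition 1, $\kappa$ has nonzero integral over some closed orbit. Hence (F5) gives $\lambda:=\int\kappa\,d\mu>0$. Along almost every free motion, $s^{-1}\log\rho(s)\to\lambda$, so the total time $\int_0^\infty ds/\rho$ is finite.

For the closed loop, put $\sigma=1/\rho$. Equations (2) and (4) become

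$$\xi'=Y+O(\sigma^2),\qquad\sigma'=-\kappa\sigma+O(\sigma^3),\qquad(t,q_c)'=\sigma\,(1,\varphi).\tag{17}$$

This vector field extends smoothly across the invariant hypersurface $\sigma=0$. Fix a closed ball $\mathcal B$ of values of $(t,q_c)$, with $t>0$. By modifying (17) outside a neighborhood of $SM\times\{0\}\times\mathcal B$, we may regard it as a flow on a closed manifold. The product of $\mu$, the point mass at $\sigma=0$, and normalized Lebesgue measure on $\mathcal B$ is invariant.

Along $\sigma=0$, the linearization consists of that of $Y$ together with

$$\delta\sigma'=-\kappa\,\delta\sigma,\qquad(\delta t,\delta q_c)'=(1,\varphi)\,\delta\sigma.$$

Since $\lambda>0$, the stable space at almost every point is the sum of the stable space of $Y$ and a line on which $\delta\sigma\ne0$. It has dimension $n$. It is complementary to the tangent space of

$$T=(\text{a local weak unstable leaf of }Y)\times\{0\}\times\mathcal B.$$

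By (F5), some Pesin block meets some such $T$ in a set $\Lambda$ of positive Lebesgue measure in $T$. Restrict $\Lambda$ to a small closed neighborhood of one of its density points. Choose a chart there in which $T$ is flat and $\sigma$ is a coordinate.

By transversality, the local stable manifolds through $\Lambda$ meet every sufficiently close translate of $T$. By (F6), they do so in a set of positive measure. Fubini's theorem, applied to the translates lying in $\sigma>0$, shows that their union meets $\{\sigma>0\}$ in a set of positive volume.

If the local stable manifolds are taken small enough, their forward orbits stay in the region where (17) was not modified. Along those with $\sigma>0$, we have $\sigma\to0$ while $t$ converges to a finite limit. These are solutions with finite escape time. ∎

## 5 Discussion and open problems

The hyperbolicity in Theorem 2 cannot simply be omitted.

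**Example 1.** On the flat two-torus, consider

$$\ddot q_1=\varepsilon\dot q_2^2+u_1,\qquad\ddot q_2=u_2,\qquad\varepsilon\ne0.$$

Under bounded inputs the velocities grow at most polynomially, so (a), (b) and (c) hold. Along a free motion with $\dot q_2\neq0$, however, $\dot q_1$ is unbounded. Thus (d) fails, for arbitrarily small $\varepsilon$.

The proof of Theorem 2 also gives a *linear* test for the existence of a global position feedback. Under its hypotheses, one solves (9) and checks whether $f_A$ vanishes. If it does, $G_A$ is the matrix to use in (15).

The converse has consequences in the Euclidean setting of [1]. Suppose that $\mathbb R^n$ contains a totally geodesic submanifold $\Sigma$ satisfying Assumption 1. An example is a surface of genus two in $\mathbb R^3$, with $D$ equal to the product of a hyperbolic metric and an interval near $\Sigma$, and Euclidean far away. Let $A$ be $C^1$-small, with $A(v,v)$ tangent to $\Sigma$ whenever $v$ is. By Theorem 1 and Proposition 1, global tracking by position feedback in $\mathbb R^n$ forces the skew-symmetry property for the motions in $\Sigma$.

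Three questions are left open here.

- The radius $\varepsilon_*$ comes from a compactness argument and is not explicit. Can smallness be replaced, in every dimension, by the Anosov property of $Y$?
- The configuration space of a serial revolute arm is a torus, which carries no Anosov metric. Corollary 1 applies when its angles are measured modulo $2\pi$, but Theorem 2 does not. Which perturbations of such an arm admit a global position feedback?
- Without (16), can the escaping solutions be confined to a null set when skew-symmetry fails?

## 6 Conclusions

Near a Lagrangian system on a closed negatively curved manifold, and more generally under Assumption 1, skew-symmetry for some inertia matrix is exactly the condition under which continuous position feedback can exclude finite escape times. When it holds, approximate differentiation already gives almost global regulation. When it fails, neither an observer within the class (2) nor exact knowledge of the model prevents escape.

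## References

1. A. Loría, Observer-less output feedback global tracking control of lossless Lagrangian systems, arXiv:1307.4659, 2013.
2. F. Mazenc, L. Praly and W. P. Dayawansa, Global stabilization by output feedback: examples and counterexamples, *Systems Control Lett.* 23, 1994.
3. R. Kelly, A simple set-point robot controller by using only position measurements, *Proc. IFAC World Congress*, 1993.
4. H. Berghuis and H. Nijmeijer, Global regulation of robots using only position measurements, *Systems Control Lett.* 21, 1993.
5. A. Astolfi, R. Ortega and A. Venkatraman, A globally exponentially convergent immersion and invariance speed observer for mechanical systems with non-holonomic constraints, *Automatica* 46, 2010.
6. J. G. Romero, R. Ortega and I. Sarras, A globally exponentially stable tracking controller for mechanical systems using position feedback, *IEEE Trans. Automat. Control* 60, 2015.
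7. J. Ferguson, N. Sakata and K. Fujimoto, Input-to-state stable tracking control design for fully actuated mechanical systems using position measurements only, *Int. J. Robust Nonlinear Control*, 2025.
8. C. Zhao, J. Zhu and L. Guo, On global regulatability of robot manipulators by classical PID, arXiv:2609.01207, 2026.
9. B. Opozda, Completeness in affine and statistical geometry, arXiv:2003.11984, 2020.
10. N. S. Dairbekov and G. P. Paternain, Entropy production in Gaussian thermostats, *Comm. Math. Phys.* 269, 2007.
11. T. Mettler and G. P. Paternain, Convex projective surfaces with compatible Weyl connection are hyperbolic, *Anal. PDE* 13, 2020.
12. C. Guillarmou and T. Lefeuvre, The marked length spectrum of Anosov manifolds, *Ann. of Math.* 190, 2019.
13. G. P. Paternain, M. Salo and G. Uhlmann, Invariant distributions, Beurling transforms and tensor tomography in higher dimensions, *Math. Ann.* 363, 2015.
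14. P. Eberlein, When is a geodesic flow of Anosov type? I, *J. Differential Geom.* 8, 1973.
15. A. Katok and B. Hasselblatt, *Introduction to the Modern Theory of Dynamical Systems*, Cambridge University Press, 1995.
16. R. de la Llave, J. M. Marco and R. Moriyón, Canonical perturbation theory of Anosov systems and regularity results for the Livšic cohomology equation, *Ann. of Math.* 123, 1986.
17. C. Guillarmou, Invariant distributions and X-ray transform for Anosov flows, *J. Differential Geom.* 105, 2017.
18. C. B. Croke and V. A. Sharafutdinov, Spectral rigidity of a compact negatively curved manifold, *Topology* 37, 1998.
19. T. J. Hunt and R. S. MacKay, Anosov parameter values for the triple linkage and a physical system with a uniformly chaotic attractor, *Nonlinearity* 16, 2003.
20. L. Barreira and Ya. Pesin, *Nonuniform Hyperbolicity*, Cambridge University Press, 2007.
21. L. Bérard-Bergery and J.-P. Bourguignon, Laplacians and Riemannian submersions with totally geodesic fibres, *Illinois J. Math.* 26, 1982.
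22. F. Golse, P.-L. Lions, B. Perthame and R. Sentis, Regularity of the moments of the solution of a transport equation, *J. Funct. Anal.* 76, 1988.
23. R. Bowen and D. Ruelle, The ergodic theory of Axiom A flows, *Invent. Math.* 29, 1975.
24. D. Ruelle, Positivity of entropy production in nonequilibrium statistical mechanics, *J. Stat. Phys.* 85, 1996.
25. C. Pugh and M. Shub, Ergodic attractors, *Trans. Amer. Math. Soc.* 312, 1989.
26. S. P. Bhat and D. S. Bernstein, A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon, *Systems Control Lett.* 39, 2000.
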